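# A Computable Certificate for Recovering Random Matrices of Proportional Rank at the Degrees-of-Freedom Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times m$ matrix of rank $r$ has $r(n+m-r)$ degrees of freedom. Xin and Wipf observed that about this many measurements suffice in practice, even for highly structured measurement maps. They also noted that known guarantees need more measurements and rest on conditions that cannot be checked. We attach to every linear map $\mathcal A$ a number $p_\varepsilon(\mathcal A)$, the value of a semidefinite program. We prove that a polynomial-time algorithm, which is not told the rank, converges geometrically to the unknown matrix with high probability whenever $p_\varepsilon(\mathcal A)\ge r(n+m-r)+\varepsilon nm$. The unknown matrix must have uniformly random singular vectors, singular values in a fixed positive interval, and bounded aspect ratio. No randomness or null space property is required of $\mathcal A$. The certificate equals the number of measurements for explicit Paley sampling patterns and, with high probability, for Gaussian maps, random entries and subsampled cosine transforms. For these maps the result is optimal to leading order when $r$ is proportional to $n$. It also survives the addition of arbitrary further measurements.

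## I. Introduction

The affine rank minimization problem is

$$\min_X\ \operatorname{rank}X\quad\text{s.t.}\quad \mathcal A(X)=b,\tag{1}$$

where $\mathcal A:\mathbb R^{n\times m}\to\mathbb R^p$ is linear and $b=\mathcal A(X_0)$ for an unknown $X_0$ of rank $r$. Matrix completion is the case where $\mathcal A$ reads $p$ entries. No method can identify a generic $X_0$ when $p<r(n+m-r)$.

Xin and Wipf [1] proposed a Bayesian algorithm, BARM, and tested it on random $X_0$. It succeeded at or near this limit for Gaussian maps, ill-conditioned maps, sampled entries and sampled cosine coefficients. They identified two shortcomings of the available theory. It loses a constant factor in $p$. More seriously in their view, it constrains the null space of $\mathcal A$ in ways that structured maps may violate and that usually cannot be tested.

Their experiments raise a precise question: *which checkable property of a given map makes the degrees-of-freedom limit attainable in polynomial time?* We give such a property when the rank is proportional to the dimensions. Our algorithm is not BARM, and we make no claim about the BARM iterates.

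Section II reviews earlier work. Section III defines the certificate and the algorithm, Section IV states the guarantees, and Section V treats examples. All proofs are in the Appendix. The main contributions are these:

- We prove exact recovery, with the optimal leading constant, from a certificate that can be computed for any $\mathcal A$ before data are collected (Theorem 1).
- The theorem covers the four synthetic measurement families of [1], explicit deterministic completion patterns, and any enlargement of these.
- We prove a universality statement in *operator norm* for polynomial expressions involving a deterministic projection (Lemma 4). This lets us pass from small average error to exact recovery even when the null space contains rank-one matrices.

## II. Related Work

### A. Convex and Non-Convex Methods

For Gaussian $\mathcal A$, problem (1) identifies a fixed matrix from one measurement more than its degrees of freedom [2], but this gives no efficient algorithm. Nuclear norm minimization needs up to three times as many [3], [4]. Recent results reach the optimal order for non-convex sensing at bounded condition number [5], and for completion of incoherent matrices [6], [7]. They cover small ranks, where our bound is weak. However, they assume random measurements and do not reach the dimension count.

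### B. Bayesian Methods

Romanov and Gavish [8] found numerically that message passing with singular value shrinkage nearly attains the limit for i.i.d. measurements. The Bayes-optimal error for such measurements at proportional rank was predicted in [9] and proved in [10], using matrix denoising results such as [11].

Our second stage is the divergence-free iteration of orthogonal and vector approximate message passing [12], [13], applied to rank minimization in [14]. The iteration and its conditioning analysis for a uniformly random projection come from that literature.

### C. Analytical Considerations

Deterministic completion has been studied through spectral gaps [15] and graph limits [16], without sharp constants. Reweighting observations to undo adversarial additions is due to Cheng and Ge [17]. Our condition extends quasirandomness of graphs [18] to subspaces of matrices. Lemma 3 is a dense, rectangular relative of a sharp rigidity question for expanders raised in [19].

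Message passing is known to be universal for entrywise nonlinearities on semi-random and certain deterministic matrices [20]–[22], and for non-separable nonlinearities on matrices with independent entries [23]. We share the use of diagram expansions with those works. They control averaged quantities, whereas we need operator norms. The idea of bounding a network by ordering it from input to output follows Mingo and Speicher [24].

We know of no published proof of efficient exact recovery at the dimension count under a checkable condition on $\mathcal A$.

## III. Algorithm Derivation

### A. Basic Model

Fix $\varepsilon\in(0,1/3)$. We assume throughout that

$$\varepsilon m\le n\le m,\qquad X_0=O_1\Sigma O_2^\top,\qquad I_r\preceq\Sigma\preceq\varepsilon^{-1}I_r.\tag{2}$$

Here $\Sigma$ is any diagonal matrix, and $O_1,O_2$ are independent uniformly random matrices with $r$ orthonormal columns. The map $\mathcal A$ is fixed independently of them.

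Put $d=r(n+m-r)/(nm)$. We write $\|\cdot\|$ for the operator norm. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$, uniformly over instances with the given $\varepsilon$.

### B. The Certificate

Let $Q$ be a self-adjoint operator on $\mathbb R^{n\times m}$. Set $\delta=\operatorname{tr}Q/(nm)$ and $\Delta=Q-\delta I$, with entries $\Delta_{ij,kl}$. Form two partial traces and two rearrangements,

$$\Delta^{(1)}_{i,k}=\sum_j\Delta_{ij,kj},\quad \Delta^{(2)}_{j,l}=\sum_i\Delta_{ij,il},\quad \Delta^{(3)}_{ik,jl}=\Delta_{ij,kl},\quad \Delta^{(4)}_{il,kj}=\Delta_{ij,kl},$$

and let $\lambda(Q)=m^{-1}\max_a\|\Delta^{(a)}\|$.

Let $\Pi_{\mathcal A}$ be the orthogonal projection onto the row space of $\mathcal A$. The *certified number of measurements* is

$$p_\varepsilon(\mathcal A)=\max\{\operatorname{tr}Q:\ 0\preceq Q\preceq\Pi_{\mathcal A},\ \lambda(Q)\le m^{-\varepsilon}\}.\tag{3}$$

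This is a semidefinite program of polynomial size. Its value depends only on the row space and cannot decrease when that space grows. It equals $\operatorname{rank}\mathcal A$ if $\lambda(\Pi_{\mathcal A})\le m^{-\varepsilon}$.

### C. Update Rules

**Stage 1.** Find a feasible $Q$ in (3) whose trace is within one of the optimum. Keep each vector of an orthonormal eigenbasis of $Q$ independently, with probability $1-\varepsilon/4$ times its eigenvalue. Let $\Pi$ project onto the span of the kept vectors.

From now on $\delta$ and $\Delta$ refer to $\Pi$. Since $\Pi\preceq\Pi_{\mathcal A}$, the matrix $\Pi X_0$ can be computed from $b$.

**Stage 2.** Let odd polynomials act on singular values. Compute

$$Y_0=\delta^{-1}\Pi X_0,\qquad Y_{t+1}=f_t(Y_t)+\delta^{-1}\Pi\big(X_0-f_t(Y_t)\big),\quad 0\le t<T.\tag{4}$$

The list $(f_0,\dots,f_{T-1})$ comes from a finite table that depends only on $\varepsilon$. It is selected using $n/m$, $\delta$ and finitely many moments of $Y_0Y_0^\top$.

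**Stage 3.** Estimate $r$ as the number of singular values of $Y_T$ above $1/2$, and let $P_r$ denote truncation to that rank. For a small $\eta=\eta(\varepsilon)$, let $P_B$ be the Frobenius projection onto $B=\{X:\|X-Y_T\|\le\eta\}$. Starting from $X^{(0)}=Y_T$, iterate

$$X^{(k+1)}=P_B\Big(P_r(X^{(k)})+\Pi\big(X_0-P_r(X^{(k)})\big)\Big).\tag{5}$$

We count real arithmetic operations and treat spectral decompositions as polynomial-time primitives.

## IV. Properties of the Algorithm

### A. Global and Local Analysis

Call an orthogonal projection $\Pi$ *admissible* if

$$\lambda(\Pi)\le2m^{-\varepsilon},\qquad d+\varepsilon/2\le\delta\le1-\varepsilon/5.$$

**Lemma 1.** *If $p_\varepsilon(\mathcal A)\ge(d+\varepsilon)nm$, then Stage 1 returns an admissible projection w.h.p.*

**Lemma 2.** *Assume (2). For every $\eta>0$ there are a finite table and a selection rule, depending only on $\varepsilon$ and $\eta$, such that for each admissible $\Pi$ we have $\|Y_T-X_0\|\le\eta$ w.h.p.*

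Let $P_{\mathcal T}$ project onto the tangent space of the rank-$r$ matrices at $X_0$, and let $P_{\mathcal T}^\perp=I-P_{\mathcal T}$.

**Lemma 3.** *Assume (2). There is $c_*=c_*(\varepsilon)>0$ such that for each admissible $\Pi$, w.h.p., every $H\in\ker\Pi$ satisfies $\|P_{\mathcal T}^\perp H\|_F\ge c_*\|H\|_F$.*

***Remarks:*** The norm in Lemma 2 matters. A small relative Frobenius error would still allow a few singular directions to be entirely wrong. Restricted isometry cannot repair them, because in matrix completion the null space contains matrices of rank one.

### B. Convergence

**Theorem 1.** *For every $\varepsilon\in(0,1/3)$ there are $c>0$ and a choice of constants in Section III-C with the following property. Let $X_0$ satisfy (2), and let $\mathcal A$ be any linear map with*

$$p_\varepsilon(\mathcal A)\ \ge\ r(n+m-r)+\varepsilon nm.$$

*Then w.h.p. the algorithm finds $r$, and*

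$$\|X^{(k)}-X_0\|_F\le\sqrt n\,(1-c)^k\qquad\text{for all }k\ge0.$$

*In particular, it reaches accuracy $\tau$ in time polynomial in $m$, $p$ and $\log(1/\tau)$.*

***Remarks:*** The model includes the Gaussian products $X_0=UV^\top$ used in [1]. When $r/n$ is bounded away from one, a fixed rescaling satisfies (2) w.h.p. for small enough $\varepsilon$, after conditioning on the singular values.

For these products the count $r(n+m-r)$ cannot be lowered. With fewer measurements, the constant rank theorem gives fibers of positive dimension near almost every $X_0$, so every decoder fails almost surely.

The slack $\varepsilon nm$ is an arbitrarily small fraction of the count when $r$ is proportional to $n$. For $r=o(n)$ the theorem holds but is not sharp. The table comes from a compactness argument, and we do not bound its size in terms of $\varepsilon$.

## V. Application Examples

### A. Matrix Completion

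Let $M$ be the zero-one observation mask and $J$ the all-ones matrix. For $Q=\Pi_{\mathcal A}$, the two partial traces are diagonal and list the deviations of the row and column sums of $M$ from their means. Also $\|\Delta^{(3)}\|=\|M-\frac{p}{nm}J\|$ and $\|\Delta^{(4)}\|\le1$.

Thus $p_\varepsilon=p$ for every pattern in which these quantities are at most $m^{1-\varepsilon}$. Uniformly random patterns qualify w.h.p.

For an explicit example, take $n=m$ prime and observe $(i,j)$ when $i-j$ is a nonzero square modulo $n$. This pattern is regular, and Gauss sums give $\|\Delta^{(3)}\|\le(1+\sqrt n)/2$. Theorem 1 therefore applies at every fixed ratio $r/n<1-1/\sqrt2\approx0.293$. This is the boundary reached experimentally in [1] with half of the entries.

### B. General $\mathcal A$

A Gaussian map has a uniformly random row space, so $p_\varepsilon=p$ w.h.p. by Appendix B. The ill-conditioned maps $\sum_i i^{-1/2}u_iv_i^\top$ of [1] have the same row space distribution.

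The quantity $\lambda$ is invariant under orthogonal changes of the row and column bases. Hence sampling two-dimensional cosine coefficients is equivalent to sampling entries.

In each case an adversary who does not see $X_0$ may append any further measurements and then mix all of them by an invertible matrix. The certificate does not decrease.

### C. Failure Cases

Each kind of norm in $\lambda$ excludes a real obstruction:

- An unobserved row or column makes a partial trace of order $m$.
- Observing only two diagonal blocks of proportional size makes $\|\Delta^{(3)}\|$ of order $m$. The sign of the off-diagonal blocks is then undetermined.
- Observing $X+X^\top$ makes $\|\Delta^{(4)}\|$ of order $m$. The data then cannot distinguish $X_0$ from $X_0^\top$.

We do not claim that the certificate is necessary for recovery.

## VI. Conclusion

For well-conditioned random matrices of proportional rank, the degrees-of-freedom limit is attainable in polynomial time on every map that passes a spectral test. For any other map, a semidefinite program extracts a part to which the same guarantee applies. Sharp results for vanishing rank ratios, unbounded condition numbers and BARM itself are outside the present analysis.

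## Appendix

Constants $c,C$ may depend on $\varepsilon$ and on polynomials that have already been fixed. "Gaussian matrix" means independent $N(0,1/m)$ entries. For a matrix with $n$ rows, put $|F|^2=\|F\|_F^2/n$, with inner product $\langle\cdot,\cdot\rangle$.

We use the matrix Bernstein, Chernoff and Gaussian series bounds of [25], together with three further results.

**(F1)** [26] If $F$ is a matrix polynomial in a centered Gaussian vector $\theta$, and $\dot\theta$ is an independent copy, then $\mathbb E\|F-\mathbb EF\|\le\frac\pi2\mathbb E\|DF(\theta)\dot\theta\|$.

**(F2)** [27] A centered $n\times m$ matrix $Z$ with jointly Gaussian entries satisfies

$$\mathbb E\|Z\|\le C\big(\|\mathbb EZZ^\top\|^{1/2}+\|\mathbb EZ^\top Z\|^{1/2}+\|\operatorname{Cov}Z\|^{1/2}\log^{3/2}m\big)$$

with $C$ universal.

**(F3)** [28], [29] Let a matrix with dimensions at most $m$ be multilinear in $D$ independent standard Gaussian vectors of length at most $m^2$. Its expected norm is at most $(CD\log m)^{D/2}$ times the largest norm of a *flattening* of its coefficient tensor. A flattening treats one matrix index as input and the other as output, and assigns each Gaussian index to either side.

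### A. Universality in Operator Norm

Fix finitely many independent Gaussian *base matrices*. Each has one index of row or column type, and one index of some *inner* type of dimension at most $m$. Types are distinguished even if their dimensions agree.

Define *letters* and *words* recursively. A word is a type-consistent product of letters, possibly empty. A letter is a base matrix, or $\Delta(w)$ for an $n\times m$ word $w$ that is not a single letter, or the transpose of either. Excluding single letters loses nothing, since

$$\Delta^2=(1-2\delta)\Delta+\delta(1-\delta)I.\tag{6}$$

Call a random $n\times m$ matrix *$L$-regular* if, outside an event of probability $Ce^{-cm}$, it equals an odd $L$-Lipschitz function of the base matrices. Lipschitz constants refer to Frobenius norms. Odd means that it changes sign when all base matrices with a row index do. We need three facts.

**(R1)** If $F$ is $L$-regular, so is $\Delta F$. Moreover $\|F\|\le CL$ with exponentially high probability, by Gaussian concentration and a net.

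**(R2)** Each fixed $n\times m$ word is $O(1)$-regular, uniformly in $\Pi$. It is odd because each $\Delta$ has two row indices. By induction and (R1), it is Lipschitz on a sign-symmetric event where its letters are Lipschitz and bounded. Extend it by Kirszbraun's theorem and take the odd part. With a crude polynomial bound off this event, the norms of all fixed words and of their derivative maps have bounded moments.

**(R3)** Suppose $Y,\tilde Y$ are $C$-regular and $Y-\tilde Y$ is $\xi$-regular. Let $f,\tilde f$ be odd polynomials of bounded degree, with bounded coefficients that differ by at most $\xi$. Then $f(Y)-\tilde f(\tilde Y)$ is $O(\xi)$-regular. This follows by telescoping the products and extending as in (R2).

A *network* $\mathcal N$ has copies of $\Delta$ and of base matrices as vertices, with one leg per index. Legs of equal type are contracted in pairs. Two legs, each of row or column type, remain open, so the value $[\mathcal N]$ is a matrix. Bare identity edges and bare loops are allowed.

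The legs of $\Delta_{ij,kl}$ form two *sides*, $(i,j)$ and $(k,l)$. Follow the edges, passing through each base matrix and through each side. This splits the edges into *strands*: one *root* joining the open legs, and some closed strands. Put

$$\chi(\mathcal N)=v-u+2\kappa,$$

where $v$ counts $\Delta$-vertices, $u$ counts closed strands, and $\kappa$ counts components not containing the root. Words have $\chi=0$.

**Lemma 4.** *Let $\Pi$ be an orthogonal projection and let $\max\{\lambda(\Pi),m^{-1/2}\}\le\lambda\le1$. If $\mathcal N$ has at most $D$ vertices, where $D\ge2$, then*

$$m^{-\chi(\mathcal N)}[\mathcal N]=\sum_wc_w\,w+E,\qquad \mathbb E\|E\|\le\lambda\,(D\log m)^{CD^2}.$$

*The sum is over finitely many words in the base matrices of $\mathcal N$. Each $c_w$ is a polynomial in $\delta$, $1/m$ and the ratios of the dimensions to $m$, and does not otherwise depend on $\Pi$.*

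*Proof.* **Step 1: reduction.** Cutting strands at two places and reconnecting the ends raises $-u+2\kappa$ by at most one. Indeed, merging two strands lowers $u$ by one and creates no component. Splitting a strand raises $u$ by one and creates at most one component. Otherwise neither count changes.

Call a closed strand a *digon* if it consists of two sides of distinct $\Delta$-vertices and contains no base matrix. Apply these rules repeatedly:

1. Replace a bare loop by its dimension.
2. Remove a digon using (6). The first term preserves $\chi$. The second deletes two vertices and one strand and makes one reconnection, so it does not raise $\chi$.
3. If neither rule applies and $\mathcal N$ is not a word, use Wick's formula
$$[\mathcal N]=\ :\![\mathcal N]\!:\ -\sum_{\omega\ne\emptyset}(-1/m)^{|\omega|}[\mathcal N_\omega].$$
Here $\omega$ ranges over partial pairings of equal base matrices, and the colons denote the Wick product. Each pair makes one reconnection, so $\chi(\mathcal N_\omega)\le\chi(\mathcal N)+|\omega|$. Put the Wick product into $E$.

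The process ends with at most $D^{CD^2}$ terms. After normalization their coefficients have the stated form and modulus at most one.

Consider a Wick product of degree $h$. Give each base vertex its own independent copy of the base matrices, and condition on the normalized sum of the $h$ copies. The conditional expectation is $h^{-h/2}$ times the Wick product. By Jensen's inequality and (F3), it remains to prove:

> $(*)$ If $\mathcal N$ has no bare loop or digon and is not a word, then each of its flattenings has norm at most $\lambda m^{\chi(\mathcal N)}$.

**Step 2: insertions.** Fix the assignment of Gaussian indices to input and output. An *insertion* $B$ is a tensor with two matrix legs and some already assigned auxiliary legs. Define:

- $N_1(B)$, the larger of the two flattening norms with the matrix legs on opposite sides;
- $N_2(B)$, equal to $\sqrt m$ times the smaller of the two norms with both matrix legs on the same side.

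Moving a matrix leg across changes a norm by at most a factor $\sqrt m$. Composing operators therefore gives

$$N_1\le N_2,\qquad N_1(BB')\le N_1(B)N_1(B'),$$
$$N_2(BB'),\ N_2(B'B)\le N_2(B)N_1(B'),\qquad N_2(\Delta B)\le N_2(B).$$

Call $B$ *active* if $N_2(B)\le1$. It can then be used at cost $m^{-1/2}$ as a source, with both matrix legs outputs, or else as a sink. Base matrices are active. Let $N(B)=N_1(B)$ if the two matrix legs have equal type, and $N(B)=N_2(B)$ otherwise. Then $N$ is submultiplicative for legs of row and column type.

View a connected network as a graph on its $\Delta$-vertices with insertions on the edges. We claim that

$$N([\mathcal N])\le m^{v-u}\quad\text{whenever all insertions have }N\le1.\tag{7}$$

This is clear for $v=0$. Otherwise choose a minimal nonempty vertex set $H$ with exactly two outgoing legs. Every vertex set has an even number of outgoing legs, so $H$ is connected. It suffices to prove (7) for $H$. We can then replace $H$ by an insertion and use induction, since the exponents add.

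If $H$ is one vertex, it has a loop, and there are three cases:

- The loop joins legs of equal type. The partial trace has $N_1\le m$. This improves to $\lambda m$ for an identity loop, by the definition of $\lambda$. It improves to $1$ for an active loop, used as a source or sink.
- The loop joins the two legs of one side. Then $u=1$ and $N_2\le1$.
- The loop joins different types on different sides. Then $N_2\le\|\Delta^{(4)}\|\le\lambda m$.

**Step 3: ordering a larger piece.** Suppose $H$ has $v\ge2$ vertices, so that it has no loops. Select one active edge in each closed strand that has one. Add two adjacent terminals, *in* and *out*. Cut each selected edge and attach both ends to *in* if it is a source, or to *out* if it is a sink. Treat the open legs as follows.

(a) If they have equal type, attach one to each terminal, in either order.

(b) If they have different types, parity shows that some internal edge changes type and is thus active. If the root has an active edge, select and cut one too, and distinguish it. Otherwise distinguish any selected edge. Attach both open legs to the terminal opposite to the distinguished edge.

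The resulting graph is 2-connected. Deleting one edge from each closed strand leaves $H$ connected. If the root is also cut, each resulting part meets both terminals. Hence neither terminal is a cut vertex. If a $\Delta$-vertex separated a set from the terminals, that set would have two or four outgoing edges. Two would contradict minimality, and four would disconnect the set and that vertex from the open legs.

A 2-connected graph has an $st$-numbering [30]. That is, it can be ordered from *in* to *out* so that every other vertex has an earlier and a later neighbor. Contract the network in this order. Uncut insertions cost at most one.

Say that a side *turns* if its legs both go to earlier vertices or both go to later ones. The cost of a $\Delta$-vertex is as follows.

| Turning sides | Norm bound | Reason |
|---|---|---|
| 2 | $1$ | $\Delta$ is a contraction |
| 1 | $\sqrt m$ | partial traces of $\Delta^2$ have norm at most $m$ |
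| 0 | $\lambda m$ | the flattening is $\Delta^{(3)}$ or $\Delta^{(4)}$, up to transposition |

Count each cut edge as one further turn. If there are $e$ turns, and $x$ vertices have no turning side, the total cost is at most $m^{v-e/2}\lambda^x$. Every closed strand turns at least twice, and in case (b) the root turns at least once. This proves (7). An extra turn, or $x\ge1$, gains a factor $\lambda$.

**Step 4: the gain.** Let $\mathcal N$ be connected and as in $(*)$. Repeatedly replace a vertex with a loop on one side by the active insertion $\Delta B$. Some vertex remains, since $\mathcal N$ is not a word. Every edge is now active or an original identity edge.

Choose $H$ as before. If it is one vertex, Step 2 gives the gain. Otherwise suppose there is no extra turn.

- A closed strand with no active edge has an even number of sides and is not a digon. Two of its at least four sides turn.
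- A closed strand with a cut edge has at least two sides, and one of them turns.
- The root has at least two sides, by minimality. None turns, unless we are in case (b) and the root has no active edge. In that case it has an odd number of sides, hence at least three, and one turns.

Fewer than half of the $2v$ sides therefore turn, so $x\ge1$. Applying (7) to the rest of the network proves $(*)$ for connected networks.

Finally, consider a closed component whose contribution to $\chi$ is $\chi'$. If it has no base matrix, cut an edge, apply the connected case and take the trace. This gives $m\cdot\lambda m^{\chi'-1}$.

Otherwise remove two base matrices joined by an inner edge. They form a source or sink of cost $m^{-1/2}$. By (7), the matching flattening of the remainder costs at most $\sqrt m\,m^{\chi'-1}$. Thus each closed component gains at least a factor $\lambda$. Norms multiply over components, which proves $(*)$. ∎

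### B. A Uniformly Random Projection

Let $\Pi$ be uniform among projections of rank $\delta nm$. A bilinear form of $\Delta^{(a)}$ in unit vectors is a centered linear functional of $\Pi$. Its Hilbert–Schmidt norm is at most $\sqrt m$ for $a=1,2$, and is $1$ for $a=3,4$. Concentration on the orthogonal group, with nets of sizes $e^{Cm}$ and $e^{Cm^2}$ respectively, gives $\lambda(\Pi)=O(1/m)$ with exponentially high probability.

We may therefore identify the coefficients in Lemma 4 using this model. Assume that $\delta$ converges in $(0,1)$ and that all dimension ratios have positive limits. List distinct letters $\ell_j=\Delta(w_j)$, $j\le k$, so that each $w_j$ uses only base matrices and earlier letters.

**Lemma 5.** *In this model, normalized inner products of words in the listed letters converge, and distinct words are linearly independent in the limit. There are fixed combinations $g_1,\dots,g_k$ of the $w_j,\ell_j$ that can be coupled, up to $o(1)$ in $|\cdot|$, with independent Gaussian matrices independent of the base matrices. Each $g_j$ uses only indices up to $j$.*

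*Let $\mathcal G=\operatorname{span}\{g_j\}$. In the limit, if $R\in\operatorname{span}\{w_j,\ell_j\}$ and $R\perp\mathcal G$, then*

$$\Delta R\in\mathcal G,\qquad |\Delta R|^2=\delta(1-\delta)|R|^2.$$

*Proof.* A nonzero polynomial in independent Gaussian matrices has positive limiting norm. To see this, project onto its top Wiener chaos. By Wick's formula, distinct monomials there are asymptotically orthogonal and have positive norms.

Now use induction on $j$. The space $\mathcal S=\operatorname{span}\{w_i,\ell_i:i<j\}$ is invariant under $\Pi$. By linear independence, $w_j$ has a nonzero limiting component orthogonal to $\mathcal S$. Normalize this component to $e_j$, and put $g_j=\Delta e_j/\sqrt{\delta(1-\delta)}$.

Condition on the base matrices and on $\ell_1,\dots,\ell_{j-1}$. On $\mathcal S^\perp$, the projection is uniform of rank $\delta nm-O(1)$. Hence $g_j$ is within $o(1)$ of a uniform unit vector in a subspace of bounded codimension. It can be coupled with a fresh Gaussian matrix.

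By (R2), these approximations pass through products and expectations. The substitution $\ell_j\mapsto g_j$ is triangular and invertible, so linear independence persists.

Finally, the $e_j$ and $g_j$ form an orthonormal basis of $\operatorname{span}\{w_j,\ell_j\}$. An element orthogonal to $\mathcal G$ is a combination of the $e_j$, which gives the last assertion. ∎

### C. A Denoising Inequality

Suppose $n/m\to\beta\in(0,1]$ and $r/n\to\rho<1$, so that $1-d=(1-\rho)(1-\beta\rho)$ in the limit. Let $X$ have rank $r$, bounded norm and a limiting singular value law.

For Gaussian $G$ and $\sigma>0$, let $\mu$ be the symmetrized limiting singular value law of $Y=X+\sigma G$. For an odd polynomial $\psi$, the divergence formula for spectral maps (see [8]) gives

$$a(\psi):=\lim\frac{\operatorname{div}\psi(Y)}{nm}=\beta\iint\frac{\psi(x)-\psi(y)}{x-y}\,d\mu\,d\mu+(1-\beta)\int\frac{\psi(x)}x\,d\mu.$$

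**Lemma 6.** *Over nonzero odd polynomials, $\ \mathcal I:=\sup_\psi a(\psi)^2\big/\!\int\psi^2d\mu\ \ge\ (1-d)/\sigma^2$.*

*Proof.* Let $\phi(Y)=\|Y-P_r(Y)\|_F^2$. The same divergence formula gives, almost everywhere,

$$\operatorname{div}P_r=r^2+(m-n)r+2\sum_{i\le r<j}\frac{y_i^2}{y_i^2-y_j^2}\ \ge\ r(n+m-r),$$

where the $y_i$ are the singular values. Since $\phi-\|\cdot\|_F^2$ is concave, the singular part of the Laplacian of $\phi$ is nonpositive. Its distributional Laplacian is thus at most $2(n-r)(m-r)$. The heat equation and $\phi(X)=0$ give

$$\mathbb E\phi(X+\sigma G)/n\le\sigma^2(1-d).\tag{8}$$

Assume $\mathcal I<\infty$. If $\beta<1$, the support of $\mu$ avoids a neighborhood of zero. Indeed, $\mathbb P(\|z^\top Y\|\le t)\le(Ct/\sigma)^m$ for a unit vector $z$, while a net has size $(C/t)^n$.

For every $\beta$, the double integral above is therefore a bounded functional on polynomials in $L^2(\mu)$. (It vanishes on even polynomials.) This means that $\mu$ has finite free Fisher information, which implies that it has a density $q\in L^3$ [31, Ch. 8].

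For an even $h$ with $0\le h\le q$, set

$$\mathsf Hh(x)=\mathrm{p.v.}\!\int\frac{h(y)}{x-y}\,dy,\qquad \xi_h=2\beta\,\mathsf Hh+\frac{1-\beta}x.$$

The standard identity $\int(\mathsf Hh)^2h=\frac{\pi^2}3\int h^3$ yields

$$\int\xi_h^2h=\frac{4\pi^2\beta^2}3\int h^3+(1-\beta)^2\int\frac h{x^2}.\tag{9}$$

The cross term vanishes because it is a multiple of $(\int h/x)^2=0$. Terms containing $1-\beta$ are absent when $\beta=1$.

Since $a(\psi)=\int\psi\,\xi_q\,q$, we have $\mathcal I=\int\xi_q^2q$. Let $h$ be the restriction of $q$ to a central interval of mass $1-\rho$. By (8), $\int x^2h\le\sigma^2(1-d)$. Symmetrization gives

$$\int x\,\xi_h\,h=\beta(1-\rho)^2+(1-\beta)(1-\rho)=1-d.$$

The right side of (9) is monotone in $h$. Cauchy–Schwarz now gives

$$\mathcal I\ge\int\xi_h^2h\ge\frac{(1-d)^2}{\int x^2h}\ge\frac{1-d}{\sigma^2}.\qquad∎$$

### D. Proof of Lemma 1

Write the eigenbasis of $Q$ as matrices $A_k$. The two partial traces and two rearrangements of the projection onto $A_k$ are, up to permutations,

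$$A_kA_k^\top,\qquad A_k^\top A_k,\qquad A_k\otimes A_k,\qquad A_k\otimes A_k^\top.$$

Each has norm at most one. Since $\sum_kA_kA_k^\top=mI$ and $\sum_kA_k^\top A_k=nI$, the corresponding random sums have variance parameters at most $m$.

By matrix Bernstein, they are within $O(\sqrt{m\log m})$ of their means w.h.p. Also $\operatorname{tr}\Pi=(1-\varepsilon/4)\operatorname{tr}Q+O(m\log m)$ w.h.p. Together these estimates give admissibility. ∎

### E. Proof of Lemma 2

Let $\nu$ be the empirical law of the $n$ singular values of $X_0$. The parameter $z=(n/m,\delta,\nu)$ lies in a compact set $\mathcal K$, defined by $n/m\in[\varepsilon,1]$, $\operatorname{supp}\nu\subset\{0\}\cup[1,1/\varepsilon]$ and the admissible range of $\delta$. It suffices to work along subsequences on which $z$ and all dimension ratios converge. Put

$$\gamma=\frac{1-\delta}\delta,\qquad q_0=\max_{\mathcal K}\sqrt{\frac{\gamma d}{1-d}}<1.$$

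**Step 1: polynomial signals.** Write $O_1=U(U^\top U)^{-1/2}$ and $O_2=V(V^\top V)^{-1/2}$ with $U,V$ Gaussian. Both Gram matrices have spectrum in $[c,C]$ with exponentially high probability.

Let $\varphi$ be a truncated binomial series for $x^{-1/2}$ on this interval, and round the entries of $\Sigma$ to a fixed finite grid. Set

$$\tilde X=U\varphi(U^\top U)\,\tilde\Sigma\,\varphi(V^\top V)V^\top.$$

The series and its termwise Lipschitz bounds converge geometrically. Hence $X_0$ and $\tilde X$ are $C$-regular, and $X_0-\tilde X$ is $\xi'$-regular with $\xi'$ as small as we wish. In particular, we may assume that $\tilde X$ has $r$ nonzero singular values, all in $[0.9,\,1/\varepsilon+0.1]$, w.h.p.

Split the columns of $U$ and $V$ by grid value, and take these blocks as the base matrices $\theta$. Then $\tilde X$ is a fixed combination of words. Let a dot denote differentiation along an independent copy $\dot\theta$, and write $\dot X$ for the derivative of $\tilde X$. This matrix is tangent to the rank-$r$ matrices at $\tilde X$, and $|\dot X|\le C$ uniformly in the approximation.

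**Step 2: a scalar recursion.** Fix odd polynomials $\psi_t$, and take independent Gaussian matrices $G,G'$. Norms in this step denote their limits. Start from $\sigma_0^2=\gamma|\tilde X|^2$ and $s_0^2=\gamma|\dot X|^2$. With $Y=\tilde X+\sigma_tG$, define

$$\begin{gathered}a_t=a(\psi_t),\qquad \tilde f_t(x)=x-\psi_t(x)/a_t,\\ R=\tilde f_t(Y)-\tilde X,\qquad \dot R=D\tilde f_t(Y)[\dot X+s_tG']-\dot X,\\ \sigma_{t+1}^2=\gamma|R|^2,\qquad s_{t+1}^2=\gamma|\dot R|^2.\end{gathered}\tag{10}$$

Assume $a_t\ne0$. The map $\tilde f_t$ has zero limiting normalized divergence, so Gaussian integration by parts gives

$$\langle R,G\rangle=\langle\dot R,G'\rangle=0,\qquad |R|^2=|\psi_t(Y)|^2/a_t^2-\sigma_t^2.\tag{11}$$

**Step 3: the operator norm.** Run (4) with $\tilde X$ and $\tilde f_t$, and write the iterates as $\tilde X+W_t$. Then

$$W_0=\Delta\tilde X/\delta,\qquad W_{t+1}=-\Delta\big(\tilde f_t(\tilde X+W_t)-\tilde X\big)/\delta.$$

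We claim that, with $C_0$ universal,

$$\mathbb E\|W_T\|\le C_0s_T+o(1).\tag{12}$$

Consider $\Gamma=\mathbb E_{\dot\theta}\dot W_T\dot W_T^\top$. Each of its terms contracts one pair of base matrices, which gives a factor $1/m$ and a network with $\chi\le1$. By Lemma 4, $\Gamma=\sum_wc_ww+o(1)$ in expected operator norm. The words involve only $\theta$.

To find the limiting $c_w$, first suppose that all blocks have positive limiting size ratios, and take $\Pi$ uniformly random. Apply Lemma 5 to a list containing every letter needed for the iteration, its derivative and this expansion. Put the letters that involve only $\theta$ first.

We show by induction that $W_t,\dot W_t\in\mathcal G$, with norms $\sigma_t,s_t$. This holds at $t=0$ because $\tilde X,\dot X\perp\mathcal G$. Suppose it holds at $t$. Changing the sign of $\dot\theta$ shows that $W_t\perp\dot W_t$, so the pair has the Gaussian description used in (10).

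By (11), $R\perp W_t$ and $\dot R\perp\dot W_t$. The matrix $R$ is independent of the part of $\mathcal G$ orthogonal to $W_t$. The matrix $\dot R$ is linear in $(\dot\theta,\dot W_t)$, so it is orthogonal to the part of $\mathcal G$ orthogonal to $\dot W_t$. Thus $R,\dot R\perp\mathcal G$, and Lemma 5 completes the induction.

By the same sign change, $\dot W_T$ is orthogonal to the generators $g_j$ that involve only $\theta$. It is therefore asymptotically independent of all listed words $w$ in $\theta$. Hence $\langle\Gamma,w\rangle=s_T^2\langle I,w\rangle$ in the limit. Linear independence forces

$$c_I\to s_T^2,\qquad c_w\to0\quad(w\ne I).$$

Both sides of these identities are continuous in the block ratios. They therefore also hold when some ratios vanish.

The coefficients are universal, so (R2) gives $\mathbb E\|\Gamma\|\le s_T^2+o(1)$ for every admissible $\Pi$. The same argument applies to $\mathbb E_{\dot\theta}\dot W_T^\top\dot W_T$.

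Given $\theta$, the matrix $\dot W_T$ has jointly Gaussian entries and covariance norm $\|DW_T\|^2/m$, where $\|DW_T\|$ has bounded moments. Also $\mathbb EW_T=0$ by oddness. Now (F1) and (F2) prove (12). Since $W_T$ is regular, its norm concentrates, and the bound also holds w.h.p.

**Step 4: choosing the polynomials.** We first record a perturbation bound. If $X$ has rank $r$ with nonzero singular values at least $0.9$, and $\|E\|\le0.1$, then

$$\|DP_r(X+E)-P_{\mathcal T(X)}\|_{F\to F}\le C\|E\|.\tag{13}$$

Indeed, $Y-P_r(Y)$ is the off-diagonal block of $\frac1{2\pi i}\oint_{|\zeta|=1/2}\zeta(\zeta-\hat Y)^{-1}d\zeta$, where $\hat Y$ is the symmetric dilation of $Y$. Differentiate and apply the resolvent identity.

Take a smooth odd function equal to $x$ for $|x|\le1/3$ and to zero for $|x|\ge2/3$. Near $\tilde X$, its spectral map is $Y-P_r(Y)$. Let $\psi_*$ be an odd polynomial within $\xi$ of it in $C^1[-2/\varepsilon,2/\varepsilon]$.

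The derivative of an odd spectral map has norm at most the supremum of the scalar derivative. So for small $\sigma_t$, along the segment from $\tilde X$ to $Y$,

$$D\psi_*=P_{\mathcal T}^\perp+O(\sigma_t+\xi),\qquad a(\psi_*)=1-d+O(\sigma_t+\xi).$$

Here $\mathcal T$ is the tangent space at $\tilde X$. We have $P_{\mathcal T}^\perp\dot X=0$ and $|G-P_{\mathcal T}^\perp G/(1-d)|^2=d/(1-d)$. A step of (10) with $\psi_*$ therefore satisfies

$$\sigma_{t+1}\le q_0\sigma_t+C(\sigma_t^2+\xi),\qquad s_{t+1}\le q_0s_t+C(\sigma_t+\xi)(1+s_t),\tag{14}$$

where $C$ depends only on $\varepsilon$. Choose $\sigma_*$ small and then $\xi$ small. From any start with $\sigma_t\le\sigma_*$ and bounded $s_t$, finitely many such steps give $C_0s_T\le\eta/3$.

Now fix $z_0\in\mathcal K$. The recursion for $\sigma_t$ and $a_t$ depends only on $z$, and is continuous in it. By Lemma 6 and (11), whenever $\sigma_t>0$ we can choose $\psi_t$ so that, at $z_0$,

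$$a_t\ne0,\qquad \sigma_{t+1}\le\tfrac12(1+q_0)\sigma_t.$$

Do this until $\sigma_t<\sigma_*/2$.

For $z$ near $z_0$ and $\xi'$ small, the same $\psi_t$ give $\sigma_t\le\sigma_*$. The resulting $s_t$ is bounded in terms of this finite list, uniformly in the approximation $\tilde X$. Append enough copies of $\psi_*$ to obtain $C_0s_T\le\eta/3$.

Let $f_t(x)=x-\psi_t(x)/a_t$, with $a_t$ evaluated at $z_0$. Shrinking the neighborhood and $\xi'$ makes $\tilde f_t$ arbitrarily close to $f_t$. By (R1) and (R3), the actual $Y_T$ is then within $\eta/3$ of $\tilde X+W_T$ w.h.p. Thus this one list works throughout a neighborhood of $z_0$.

**Step 5: the table.** Finitely many such neighborhoods cover $\mathcal K$, and their lists form the table. It remains to locate $z$ from the data.

Apply Lemma 4 to a bare root together with the closed network $\operatorname{tr}w$. It shows that normalized traces concentrate at universal values. By Lemma 5, Step 1 and continuity in the block ratios, the moments of $Y_0Y_0^\top$ converge to those for $X_0+\sigma_0G$, where $\sigma_0^2=\gamma\int x^2d\nu$.

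The first moment is $\delta^{-1}\int x^2d\nu$. For $k\ge2$, the $k$th is $\int x^{2k}d\nu$ plus a polynomial in lower moments. Together with $n/m$ and $\delta$, these moments determine $z$.

By compactness, finitely many of them, known to a fixed accuracy, locate $z$ within a Lebesgue number of the cover. This gives the selection rule. ∎

### F. Proof of Lemma 3

Represent the orthogonal complements of the column and row spaces of $X_0$ as the ranges of independent Gaussian matrices $G_1\in\mathbb R^{n\times(n-r)}$ and $G_2\in\mathbb R^{m\times(m-r)}$. Their norms are at most $3$ w.h.p. It suffices to show that $\|G_1^\top HG_2\|_F\ge c\|H\|_F$ on $\ker\Pi$.

Split $G_i=[G_i',G_i'']$, where $G_i''$ has $\lceil\tau m\rceil$ columns. For a small $\tau=\tau(\varepsilon)$, the operator

$$L=G_1'G_1'^\top\otimes G_2'G_2'^\top$$

has rank at least $(1-\delta+\tau)nm$. Its nonzero eigenvalues lie in $[c,81]$ w.h.p. Put $\Pi^\perp=I-\Pi$ and $K=\Pi^\perp L\Pi^\perp$.

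**Step 1: the exceptional subspace has small partial traces.** If $\Pi$ is uniformly random, its kernel is the range of a Gaussian matrix with $(1-\delta)nm$ columns. The usual extreme singular value bounds give $K\succeq2c_0\Pi^\perp$ w.h.p., for some $c_0(\varepsilon)>0$.

Let $h(x)=\big((81-x)/(81-c_0)\big)^D$. Choose an even $D=O(\log\log m)$ so that $h\le\log^{-4}m$ on $[2c_0,81]$. For the random projection, both partial traces of $\Pi^\perp h(K)$ then have norm at most $m\log^{-4}m$ w.h.p.

Expand these partial traces using $\Pi^\perp=(1-\delta)I-\Delta$. This gives networks with $O(D)$ vertices and $\chi=1$, whose coefficients have total modulus at most $C^D$.

Give $G_1'$ and $G_2'$ different inner types. Then no $n\times m$ word exists, so no word contains $\Delta$. For the same $G_i'$, the word sum in Lemma 4 is therefore identical for our $\Pi$ and for the random one. After division by $m$, the errors are $m^{-\varepsilon+o(1)}$. So both partial traces have norm at most $2m\log^{-4}m$ for our $\Pi$ as well, w.h.p.

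Let $S\subset\ker\Pi$ be the spectral subspace of $K$ for $[0,c_0]$. Since $P_S\preceq\Pi^\perp h(K)$, the same bound holds for the partial traces of $P_S$.

**Step 2: the reserved columns control $S$.** Condition on $G_1',G_2'$. For a column $g$ of $G_1''$, let $M_g$ be the map $H\mapsto g^\top H$ on $S$. Then $\mathbb EM_g^*M_g=I_S/m$, and $\mathbb EM_gM_g^*$ is a partial trace of $P_S$ divided by $m$.

The Gaussian series bound gives $\|M_g\|^2\le C\log^{-3}m$ with probability at least $1-m^{-10}$. Truncate at this level and apply matrix Chernoff. We obtain $\sum_gM_g^*M_g\succeq(\tau/2)I_S$ w.h.p.

The projection onto the image of $S$ is then at most $(2/\tau)(G_1''^\top\otimes I)P_S(G_1''\otimes I)$. Its partial traces are again $O(m\log^{-4}m)$. Repeating the argument with $G_2''$ gives

$$\|G_1''^\top HG_2''\|_F\ge(\tau/2)\|H\|_F\qquad(H\in S).$$

Finally, write any $H\in\ker\Pi$ as $H_S+H_\perp$, with $H_S\in S$ and $H_\perp\perp S$. Then

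$$\|G_1'^\top HG_2'\|_F\ge\sqrt{c_0}\,\|H_\perp\|_F,\qquad \|G_1''^\top HG_2''\|_F\ge\tfrac\tau2\|H_S\|_F-9\|H_\perp\|_F.$$

Both left sides are at most $\|G_1^\top HG_2\|_F$, which proves the lemma. ∎

### G. Proof of Theorem 1

By Lemma 1, we may condition on an admissible $\Pi$, which is independent of $X_0$. Lemma 3 gives $\|\Pi^\perp P_{\mathcal T}\|\le\sqrt{1-c_*^2}$ w.h.p.

Apply Lemma 2 with $\eta\le1/20$. Then w.h.p. the estimated rank is correct and $X_0\in B$.

For $X\in B$, put $E=X-X_0$, so that $\|E\|\le2\eta$. Integrating (13) gives

$$\|P_r(X)-X_0-P_{\mathcal T}E\|_F\le C\eta\|E\|_F.$$

The affine correction in (5) multiplies the error by $\Pi^\perp$. The projection $P_B$ is nonexpansive and fixes $X_0$. Hence

$$\|X^{(k+1)}-X_0\|_F\le\Big(\sqrt{1-c_*^2}+C\eta\Big)\|X^{(k)}-X_0\|_F.$$

Choose $\eta(\varepsilon)$ so that this factor is below one. The initial error is at most $\eta\sqrt n$.

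Stage 1 solves one semidefinite program approximately, Stage 2 takes a bounded number of polynomial-time steps, and each step of Stage 3 takes polynomial time. ∎
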